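# The Exact Risk Frontier of Restorative Control under Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restorative intervention must move a bistable system into its desired basin and then stop, without exhausting a tolerance for irreversible damage. For two scalar candidate models that route this damage differently, Myers bounded the probability of safe restoration under one in terms of failure risk under the other. That bound has no matching policy, and its correction term grows exponentially with the horizon. We determine the trade-off exactly for the same models and Gaussian output samples. Whenever a candidate can be restored, but only by inputs that make the other fail, the frontier is that of one Gaussian test whose signal strength solves an open-loop problem. We also find the exact total tolerance above which this obstruction disappears for long horizons. Strictly below the thresholds of both candidates, their pre-failure output separation is at most a constant times the largest drag, uniformly in time. If full drive also exceeds the barrier plus that drag, probing once and waiting asymptotically minimizes the horizon needed to meet risk allowances under both candidates. It does so up to an additive constant when the drift has a Lipschitz derivative and the damage rate has positive slope at zero.

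## I. Introduction

Some interventions succeed only if their effect outlasts them. Treatment-free remission in chronic myeloid leukemia, for example, has been modeled as transfer into a basin of attraction before the drug is stopped [2]. If treatment also causes lasting harm, and the harmless way to deliver it is unknown, the controller must learn enough before the harm becomes intolerable.

Myers [1] introduced a two-candidate model of this problem. A drive pushes a scalar output over a barrier and generates exposure. The controller divides the exposure between two routes, and candidate $\mathcal M_i$ fails once route $i$ has received $\Theta_i$. Crossing the barrier takes exposure at least $J_{\rm int}$. Let $\alpha_i$ be the probability of failure and $1-\beta_i$ the probability of safe restoration under $\mathcal M_i$ by time $T$. When $J_{\rm int}>\Theta_1+\Theta_2$, Theorem 3 of [1] shows that every policy using $N$ samples with noise level $\sigma$ satisfies

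$$
\beta_i+\alpha_{3-i}\ge 1-\frac{D_0(T)\sqrt N}{2\sigma},\qquad D_0(T)=\rho\,\frac{e^{\nu_fT}-1}{\nu_f}. \tag{1}
$$

Here $\rho$ bounds the summed drag caused by damage, and $\nu_f>0$ bounds the slope of the drift. Corollary 1 of [1] refines (1) to a binary Kullback–Leibler (KL) inequality. Attainability is left open there, as is the performance of a policy that probes and then waits.

We make three contributions in the same model.

- **Exact threshold.** Some input is safe under both candidates and restores $\mathcal M_i$ if and only if $\Theta_1+\Theta_2>J_i^*$ (Theorem 1). The threshold comes from a scalar monotone iteration whose first step gives $J_{\rm int}$.
- **Exact frontier.** Suppose $\mathcal M_i$ can be restored by time $T$, but only by inputs that make the other candidate fail. The supremum of its restoration probability at failure allowance $\alpha$ is then $\Phi(\Phi^{-1}(\alpha)+\mathcal E_i/\sigma)$, where $\Phi$ is the standard normal distribution function and $\mathcal E_i$ is an open-loop optimal value (Theorem 3). This replaces (1) by an equality.
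- **Optimal horizon.** If $\Theta_1+\Theta_2<\min(J_1^*,J_2^*)$, the exponential factor in (1) can be replaced by a constant (Theorem 2). If full drive also exceeds the barrier plus the largest drag, then $\mathcal E_i^2\sim N\Delta^2$ for long horizons at a fixed sampling rate, where $\Delta$ is the largest shift that damage can cause in the degraded equilibrium. One probe then meets allowances on all four risks in asymptotically least time (Theorem 4).

*Related work.* Saligrama [3] measures the information available before an irreversible commitment by a stopped KL divergence, and expresses it as a quadratically constrained program for deterministic linear-Gaussian systems. We take the stopping idea from [1] and [3]. Our stopping rule also keeps only as much signal as a successful restoration can produce, which makes the converse attainable.

The comparison of an adaptive Gaussian experiment with a single Gaussian test is known. It is the fully adaptive composition theorem for Gaussian differential privacy [4], due to Smith and Thakurta [5] and Koskela, Tobaben and Honkela [6]. We include a short proof of the case we need. Nitinawarat, Atia and Veeravalli [7] show that open-loop sensing achieves the optimal binary error exponent in a memoryless setting. Here sensing changes the state and spends the tolerance needed for restoration. Basin-crossing costs for a fixed scalar drift appear in [1] and [8]. Our threshold includes the effect of the spent exposure on the drift.

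## II. Problem formulation

We use the setting of [1]. The input is $u=(v,p)\in[0,v_{\max}]\times[0,1]$, with drive $v$ and allocation $p$. Throughout, $i\in\{1,2\}$ and $j=3-i$.

**Assumption 1 (Drift).** The function $f\in C^1(\mathbb R)$ has exactly three zeros $x_d<s<x_h$, with $f'(x_d)<0$, $f'(s)>0$ and $f'(x_h)<0$. The barrier $u_a:=\max_{[x_d,s]}(-f)$ is less than $v_{\max}$. There are $y^-<x_d$ and $y^+>x_h$ such that $f\ge\bar\rho$ on $(-\infty,y^-]$ and $f\le-v_{\max}$ on $[y^+,\infty)$, with $\bar\rho$ as below.

**Assumption 2 (Damage).** The rate $\varphi$ is real-analytic and strictly increasing on $[0,v_{\max}]$, with $\varphi(0)=0$. Under a given input,

$$
\dot w_1=p\varphi(v),\qquad \dot w_2=(1-p)\varphi(v),\qquad \dot y^{(i)}=f(y^{(i)})+v-\kappa_i(w_i),
$$

with $w_i(0)=0$ and $y^{(i)}(0)=x_d$. Candidate $\mathcal M_i$ has output $y^{(i)}$ and fails at $\tau_i:=\inf\{t:w_i(t)\ge\Theta_i\}$, where $\Theta_i>0$. The drag $\kappa_i$, written $c_ih_i$ in [1], is continuous and strictly increasing on $[0,\Theta_i]$, with $\kappa_i(0)=0$ and $\bar\kappa_i:=\kappa_i(\Theta_i)\le\bar\rho$.

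Until failure, the outputs stay in $\mathcal Y:=[y^-,y^+]$. We extend $\kappa_i$ by $0$ on the left and by $\bar\kappa_i$ on the right, and write

$$
\Theta:=\Theta_1+\Theta_2,\quad \tau:=\min(\tau_1,\tau_2),\quad \bar\kappa:=\max(\bar\kappa_1,\bar\kappa_2),\quad J_t:=w_1(t)+w_2(t).
$$

Driving *on route $i$* means choosing $p$ so that all exposure enters $w_i$.

Choose $m,a_0>0$ such that $|f'|\ge m/2$ on the closed $a_0$-neighborhoods of the three zeros, and these neighborhoods are disjoint and interior to $\mathcal Y$. Fix an admissible margin $a\in(0,a_0)$. This means that $\bar\rho\le\rho^*:=\min\{f_a/2,\,ma/4\}$, where $f_a$ is the minimum of $|f|$ over points of $\mathcal Y$ at distance at least $a$ from the zeros.

**Definition 1 (Restoring inputs).** A measurable input is *$i$-restoring* on $[0,T]$ if $\tau_i>T$ and there is $T_w\le T$ with $y^{(i)}(T_w)\ge s+a$ and $v=0$ almost everywhere after $T_w$. It is *robustly viable* if $\tau>T$.

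**Lemma 1 (Persistence [1, Lemma 1]).** For $\kappa\in[0,\rho^*]$, the field $f-\kappa$ has exactly three zeros in $\mathcal Y$, namely $x_d(\kappa)\in[x_d-a/2,x_d]$, $s(\kappa)\in[s,s+a/2]$ and $x_h(\kappa)\in[x_h-a/2,x_h]$. They are hyperbolic and keep their stability types.

These zeros are continuous in $\kappa$. With no drive, an output above $s(\kappa)$ tends to $x_h(\kappa)>s+a$, and an output below $s(\kappa)$ tends to $x_d(\kappa)$. The largest shift of the degraded equilibrium is

$$
\Delta:=x_d-x_d(\bar\kappa)\le 2\bar\kappa/m .
$$

## III. Exposure and the restoration threshold

The least exposure per unit of progress against a resistance $g$ is

$$
\psi(g):=\min_{g<v\le v_{\max}}\frac{\varphi(v)}{v-g}\qquad(0<g<v_{\max}).
$$

Set $\psi=0$ for $g\le0$ and $\psi=\infty$ for $g\ge v_{\max}$. The function $\psi$ is nondecreasing. On $(0,v_{\max})$ its reciprocal is finite, positive and convex, so $\psi$ is continuous there. Also $\psi(g)\ge\varphi(g)/(v_{\max}-g)\to\infty$ as $g\uparrow v_{\max}$. Hence $\psi$ is left-continuous everywhere.

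Suppose route $j$ absorbs at most $\theta\ge0$. At total exposure $J$, candidate $i$ then has drag at least $\kappa_i(J-\theta)$. This suggests the iteration, on $[x_d,s+a]$,

$$
W^0=0,\qquad W^{n+1}(y)=\int_{x_d}^y\psi\big(\kappa_i(W^n(r)-\theta)-f(r)\big)\,dr. \tag{2}
$$

The iterates increase to a limit $W_{i,\theta}$. It is a fixed point of (2), by left-continuity and monotone convergence. The certificate of [1] is the first iterate, $J_{\rm int}=W^1(s+a)$. Define

$$
J_i^*:=\Theta_i+\inf\{\theta\ge0:\ W_{i,\theta}(s+a)<\theta+\Theta_i\}.
$$

The set is nonempty because $W_{i,\theta}=W^1$ for $\theta\ge J_{\rm int}$. Bounding the drag in (2) by $0$ and by $\bar\kappa_i$ gives

$$
J_{\rm int}\le J_i^*\le\max\Big\{\Theta_i,\ \int_{x_d}^{s+a}\psi(\bar\kappa_i-f(y))\,dy\Big\}. \tag{3}
$$

**Lemma 2 (Exposure with drag).** If $y^{(i)}(t)=y\in[x_d,s+a]$ at a time $t<\tau_i$, and $w_j(t)\le\theta$, then $J_t\ge W_{i,\theta}(y)$. In particular, reaching $s+a$ at a time $t<\tau_i$ requires

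$$
w_j(t)\ge J_i^*-\Theta_i. \tag{4}
$$

*Proof.* We compare exposure with each iterate along the running maximum of the output. We may take $t$ to be the first hitting time of $y$. The function $Y(r):=\max_{[0,r]}y^{(i)}$ is Lipschitz and nondecreasing.

Suppose $J_r\ge W^n(Y(r))$ on $[0,t]$, which holds for $n=0$. At almost every $r$ with $\dot Y>0$, we have $Y=y^{(i)}$, $\dot Y=\dot y^{(i)}$ and $w_i\ge W^n(Y)-\theta$. Thus $0<\dot Y\le v-g$, where $g=\kappa_i(W^n(Y)-\theta)-f(Y)$. The definition of $\psi$ gives $\psi(g)\dot Y\le\varphi(v)$. Integrating and changing variables yields $J_r\ge W^{n+1}(Y(r))$. Letting $n\to\infty$ proves the first claim.

For (4), take $\theta=w_j(t)$. Then $W_{i,\theta}(s+a)\le J_t<\theta+\Theta_i$, so $J_i^*\le\Theta_i+\theta$. ∎

**Theorem 1 (Exact threshold).** A robustly viable $i$-restoring input exists for some horizon if and only if $\Theta>J_i^*$.

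*Proof.* Necessity follows from (4) and $w_j<\Theta_j$. For sufficiency, we track the fixed point with piecewise constant drive, using spare tolerance to absorb the tracking error.

Choose $\theta<\Theta_j$ such that $W:=W_{i,\theta}$ satisfies $W(s+a)<\theta+\Theta_i$, and choose $\epsilon>0$ with $\theta+2\epsilon<\Theta_j$. The function $W$ is finite, hence continuous. Put

$$
g(y)=\kappa_i(W(y)-\theta)-f(y),\qquad g_\epsilon(y)=\kappa_i(W(y)-\theta-\epsilon)-f(y).
$$

Since $g$ is continuous and $\int\psi(g)<\infty$, we have $g\le v_{\max}$. Where $W>\theta$, strict monotonicity of the drag gives $g_\epsilon<g$. Elsewhere $g_\epsilon=g=-f\le u_a$, and this value is a continuity point of $\psi$ unless $y\in\{x_d,s\}$. Therefore $\max g_\epsilon<v_{\max}$, and $\lim_{\gamma\downarrow0}\psi(g_\epsilon+\gamma)\le\psi(g)$ almost everywhere. By dominated convergence, some $\gamma>0$ with $\max g_\epsilon+\gamma<v_{\max}$ satisfies

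$$
\int_{x_d}^y\psi(g_\epsilon+\gamma)\,dr\le W(y)+\epsilon/2\qquad\text{for all }y\in[x_d,s+a]. \tag{5}
$$

Partition $[x_d,s+a]$ into finitely many intervals $I$ on which $g_\epsilon$ oscillates by at most $\gamma/2$. Let $G_I=\max_Ig_\epsilon+\gamma/2$. Take $v_I$ to attain $\psi(G_I)$ if $G_I>0$, and take $v_I=0$ otherwise. Apply $v_I$ while $y^{(i)}\in I$. Send the first $\theta+2\epsilon$ units of exposure to route $j$ and the rest to route $i$. All switching times can be computed from the model, so this input is open-loop.

As long as $J_t\le W(y^{(i)})+\epsilon$, the drag is at most $\kappa_i(W(y^{(i)})-\theta-\epsilon)$. Consequently

$$
\dot y^{(i)}\ge v_I-g_\epsilon(y^{(i)})\ge\gamma/2,\qquad \varphi(v_I)\le\psi\big(g_\epsilon(y^{(i)})+\gamma\big)\,\dot y^{(i)}.
$$

By (5), $J_t\le W(y^{(i)})+\epsilon/2$ during this period. Continuity then shows that the period lasts until the output reaches $s+a$, which happens in finite time. At that moment $w_j\le\theta+2\epsilon<\Theta_j$ and $w_i\le(W(s+a)-\theta)^+<\Theta_i$. Withdrawing the drive completes the construction. ∎

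By (3), Theorem 1 contains the impossibility result of [1, Theorem 1].

## IV. Output separation and the risk frontier

The bound $D_0$ lets the outputs separate at the worst rate for the whole horizon. Below the thresholds, however, keeping an output away from $x_d$ spends exposure, and this limits the time available for amplification. Under a common input, write

$$
D(t):=|y^{(1)}(t)-y^{(2)}(t)|,\qquad x(t):=\max\{y^{(1)}(t),y^{(2)}(t),x_d\}-x_d .
$$

Let $\omega$ be the modulus of continuity of $f'$ on $\mathcal Y$.

**Lemma 3 (Confinement).** Suppose $\Theta+\epsilon\le\min(J_1^*,J_2^*)$ with $\epsilon>0$. There is a finite nondecreasing function $\Omega(L)=o(L)$ such that, for every input and $0\le r\le t<\tau$, both outputs lie in $[x_d-\Delta,s+a)$ and

$$
\int_r^t\omega(x)\le\Omega(t-r). \tag{6}
$$

If $f'$ is Lipschitz on $\mathcal Y$ and $\varphi$ has a zero of order $b$ at $0$, then $\Omega(L)=O(1+L^{1-1/b})$.

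*Proof.* We keep each output away from its separator, then charge its excursions to the exposure budget. The lower bound $x_d-\Delta$ follows by comparison with $\dot z=f(z)-\bar\kappa$. Set

$$
\eta=\min\Big\{\frac a2,\ \frac{v_{\max}}{2\max_{\mathcal Y}|f'|},\ \frac{\epsilon\,v_{\max}}{4\varphi(v_{\max})}\Big\}.
$$

Suppose $y^{(i)}(t)\ge s(\kappa)-\eta$ at some $t<\tau$, where $\kappa$ is the current drag of $\mathcal M_i$. Full drive on route $j$ leaves $\kappa$ unchanged and has speed at least $v_{\max}/2$ within $\eta$ of $s(\kappa)$. It therefore brings the output to at least $s(\kappa)+\eta$ with further exposure at most $\epsilon$. Free drift then carries it to $s+a$ or beyond. This gives $w_j<\Theta_j+\epsilon\le J_i^*-\Theta_i$, contradicting (4). Hence $y^{(i)}<s(\kappa)-\eta$ before $\tau$.

There is $\lambda\in(0,m/2]$ such that

$$
\kappa-f(y)\ge\lambda(y-x_d)\qquad\text{for }\kappa\in[0,\rho^*],\ y\in[x_d,s(\kappa)-\eta].
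$$

Indeed, $m/2$ works for $y\le x_d+a$, and the left side is positive on the compact set where $y\ge x_d+a$. Thus $\dot x\le-\lambda x+v$ almost everywhere. With $\ell:=s+a-x_d$, integration gives

$$
\lambda\int_r^tx\le\ell+\int_r^tv. \tag{7}
$$

Given $\gamma>0$, choose $A>0$ with $\omega(x)\le\gamma/2+Ax$ on $[0,\ell]$. Then choose $A'$ with $v\le\gamma\lambda/(2A)+A'\varphi(v)$ on $[0,v_{\max}]$. Since $J_t<\Theta$, (7) bounds the left side of (6) by $\gamma(t-r)+M_\gamma$, where $M_\gamma=A(\ell+A'\Theta)/\lambda$. Take $\Omega(L)=\inf_\gamma(\gamma L+M_\gamma)$.

In the Lipschitz case, $\omega(x)=O(x)$ and $\varphi(v)\ge cv^b$ for some $c>0$. Hölder's inequality gives $\int_r^tv\le(t-r)^{1-1/b}(\Theta/c)^{1/b}$. Inserting this in (7) gives a second bound for (6), and we take the smaller of the two. ∎

Call the system *regular* if $f'$ is Lipschitz on $\mathcal Y$ and $\varphi'(0)>0$. In that case $\Omega$ is bounded. Samples are taken at $t_k=k\,\delta t\le T$ for $1\le k\le N$, and we set $t_0=0$ and $t_{N+1}=T$.

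**Theorem 2 (Horizon-free separation).** Under the hypothesis of Lemma 3, there is a constant $C$ such that every input satisfies $D(t)\le C\Delta$ for all $t<\tau$, and

$$
\sum_{k\le N:\ t_k<\tau}D(t_k)^2\le\Delta^2\big(N+B(T)\big),\qquad B(T):=C\Big(1+\frac1{\delta t}\Big)\big(1+\Omega(T)\big). \tag{8}
$$

Both $C$ and $\Omega$ depend only on $f,\mathcal Y,\varphi,v_{\max},m,a,\Theta$ and $\epsilon$.

When $J_{\rm int}>\Theta$, we may take $\epsilon=J_{\rm int}-\Theta$. The constants are then independent of the drag maps.

*Proof.* We estimate the excess $G:=(D-\Delta)^+$. Let $y_-\le y_+$ be the two outputs. When $G>0$, the bound $y_-\ge x_d-\Delta$ gives $y_+=x_d+x$. The drags differ by at most $\bar\kappa$, so almost everywhere on this set

$$
\dot G\le\big[f(y_+)-f(y_+-\Delta)+\bar\kappa\big]+\big[f(y_+-\Delta)-f(y_-)\big].
$$

Since $f(x_d)-f(x_d-\Delta)=-\bar\kappa$, the first bracket equals

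$$
\int_0^\Delta\big[f'(x_d+x-r)-f'(x_d-r)\big]\,dr\le\omega(x)\Delta .
$$

Each point of $[y_-,y_+-\Delta]$ is within $x$ of $[x_d-\Delta,x_d]$, where $f'\le-\lambda$. The second bracket is therefore at most $(\omega(x)-\lambda)G$. Hence

$$
\dot G\le(\omega(x)-\lambda)G+\omega(x)\Delta .
$$

This also holds almost everywhere on $\{G=0\}$, where $\dot G=0$.

Put $M=M_{\lambda/2}$, so that $\Omega(L)\le\lambda L/2+M$. Grönwall's inequality and (6) give

$$
G(t)\le\Delta e^M\int_0^t\omega(x(r))\,e^{-\lambda(t-r)/2}\,dr .
$$

Thus $G\le2e^M\omega(\ell)\Delta/\lambda$, which proves the uniform bound. For every $c>0$ and $r\ge0$,

$$
\sum_{k:\ t_k\ge r}e^{-c(t_k-r)}\le1+\frac1{c\,\delta t}. \tag{9}
$$

It follows that $\sum_kG(t_k)\le\Delta e^M(1+2/(\lambda\delta t))\,\Omega(T)$, with the sum over the samples in (8). Now use $D^2\le\Delta^2+(2\Delta+G)G$ and the uniform bound on $G$. ∎

*Observation protocol.* The samples are $m_k=y(t_k)+\sigma\xi_k$, where $y$ is the plant's output, $\sigma>0$, and the $\xi_k$ are independent standard normal variables. On $[t_k,t_{k+1})$, a policy chooses the input as a jointly measurable function of time, $m_{1:k}$ and an independent random seed. Let $P_i$ be the law when the plant is $\mathcal M_i$. Then $\alpha_i=P_i(\tau_i\le T)$, and $1-\beta_i$ is the $P_i$-probability that the realized input is $i$-restoring. Write $z(\alpha):=\Phi^{-1}(1-\alpha)$.

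Two cases are immediate. If no $i$-restoring input exists on $[0,T]$, every policy has $\beta_i=1$. If a robustly viable one exists, it achieves $\beta_i=\alpha_j=0$. In every remaining case, the trade-off is governed by

$$
\mathcal E_i^2:=\sup_{u\ i\text{-restoring on }[0,T]}\ \sum_{k\le N:\ t_k<\tau_j}D(t_k)^2. \tag{10}
$$

This finite quantity involves neither the noise level nor the risk allowance.

**Theorem 3 (Exact risk frontier).** Suppose $i$-restoring inputs exist on $[0,T]$ and none is robustly viable. For every $\sigma>0$ and $\alpha\in(0,1)$,

$$
\sup\{1-\beta_i:\ \alpha_j\le\alpha\}=\Phi\Big(\Phi^{-1}(\alpha)+\frac{\mathcal E_i}\sigma\Big), \tag{11}
$$

where the supremum is over all policies. It is approached by policies with $\alpha_i=0$ that follow an open-loop input and use one test to decide whether to continue. Consequently,

$$
\inf\,(\beta_i+\alpha_j)=2\Phi\Big(-\frac{\mathcal E_i}{2\sigma}\Big). \tag{12}
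$$

*Proof.* We stop the record before it carries more signal than (10) allows, complete it to a Gaussian experiment, and then construct a matching test.

First, fix a policy with $\alpha_j\le\alpha$ and put $\mu=\mathcal E_i/\sigma$. The realized input determines both damage paths and both candidate outputs. Let $K\in\{0,\dots,N\}$ be the largest index such that

$$
t_K<\tau\qquad\text{and}\qquad\sum_{k=1}^KD(t_k)^2\le\mathcal E_i^2 .
$$

The event $\{K\ge k\}$ depends only on the input before $t_k$, and hence on the seed and $m_{1:k-1}$. The event $F:=\{\tau_j\le t_{K+1}\}$ is determined by the seed, $K$ and $m_{1:K}$. It implies failure of $\mathcal M_j$, so $P_j(F)\le\alpha$.

If the realized input is $i$-restoring, then $\tau_j\le T<\tau_i$. By (10), every index with $t_k<\tau_j$ meets both conditions defining $K$. Thus $F$ occurs, and $1-\beta_i\le P_i(F)$.

Second, for $1\le k\le K$ define

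$$
\zeta_k=\frac{m_k-y^{(j)}(t_k)}\sigma,\qquad d_k=\frac{y^{(i)}(t_k)-y^{(j)}(t_k)}\sigma .
$$

For $K<k\le N$, set $\zeta_k=\xi_k$ and $d_k=0$. Put $d_{N+1}=(\mu^2-\sum_{k\le N}d_k^2)^{1/2}$. Adjoin an artificial observation $\zeta_{N+1}$, conditionally normal with unit variance, whose mean is $0$ under $P_j$ and $d_{N+1}$ under $P_i$.

By induction, each $d_k$ is a function of the seed and $\zeta_{1:k-1}$, the same function under both laws. Likewise, $F$ is a function of the seed and $\zeta_{1:N}$. Given the past, $\zeta_k$ is $\mathcal N(0,1)$ under $P_j$ and $\mathcal N(d_k,1)$ under $P_i$. Since $\sum_{k\le N+1}d_k^2=\mu^2$, the likelihood ratio of this record is $\exp(S-\mu^2/2)$, where $S=\sum_kd_k\zeta_k$.

Successive conditioning gives $\mathbb E_j\exp(cS-c^2\mu^2/2)=1$ for every real $c$. Hence $S$ is $\mathcal N(0,\mu^2)$ under $P_j$. The Neyman–Pearson lemma now gives $P_i(F)\le\Phi(\mu-z(\alpha))$, which is the upper bound in (11).

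Finally, take any $i$-restoring input $u$. Let $K$ be the last index with $t_K<\tau_j$, and let $I=\sum_{k=1}^KD(t_k)^2$. Follow $u$ until $t_K$ and compute

$$
Z=\frac1{\sigma\sqrt I}\sum_{k=1}^K\big(m_k-y^{(j)}(t_k)\big)\big(y^{(i)}(t_k)-y^{(j)}(t_k)\big). \tag{13}
$$

If $I=0$, draw a standard normal $Z$ from the seed instead. Continue with $u$ if $Z>z(\alpha)$, and withdraw otherwise. The statistic is $\mathcal N(0,1)$ under $P_j$ and $\mathcal N(\sqrt I/\sigma,1)$ under $P_i$. Therefore $\alpha_i=0$, $\alpha_j=\alpha$ and $1-\beta_i\ge\Phi(\sqrt I/\sigma-z(\alpha))$. Taking the supremum over $u$ proves (11). Minimizing $\Phi(t)+\Phi(-t-\mu)$ at $t=-\mu/2$ gives (12). ∎

The separation bound in [1, Theorem 2] gives $\mathcal E_i\le\sqrt N D_0(T)$. Since $2\Phi(-\mu/2)\ge1-\mu/\sqrt{2\pi}$, equation (12) implies (1). Data processing for the Gaussian pair in (11) gives the binary KL corollary of [1].

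We now evaluate $\mathcal E_i$ using the design suggested in [1, Section VI]. Suppose $v_{\max}>u_a+\bar\kappa$, and put

$$
T_r=\frac{s+2a-x_d}{v_{\max}-u_a-\bar\kappa},\qquad T_0=T_r+\frac{\Theta}{\varphi(v_{\max})}.
$$

For $l\in\{1,2\}$ and $w\in(0,\Theta_l)$, the *probe $(l,w)$* applies full drive on route $l$ until $w_l=w$. It then uses no drive until $T-T_r$. Let $\Delta_w:=x_d-x_d(\kappa_l(w))$.

**Proposition 1 (Probe and wait).** Suppose $\Theta<\min(J_1^*,J_2^*)$, $v_{\max}>u_a+\bar\kappa$ and $T\ge T_0$. Neither candidate fails during the probe, and for each $i$ the probe has an $i$-restoring continuation. After enlarging $C$ in (8), with additional dependence on $T_0$, the signal $I:=\sum_{k\le N:\,t_k\le T-T_r}D(t_k)^2$ satisfies

$$
\Big|\frac I{\Delta_w^2}-N\Big|\le B(T).\qquad\text{Moreover,}\qquad\Big|\frac{\mathcal E_i^2}{\Delta^2}-N\Big|\le B(T). \tag{14}
$$

*Proof.* We check feasibility and then bound the shortfall in separation. The probe keeps both damages below tolerance. By Lemma 3, each output ends in $[x_d-a/2,s+a)$. Full drive on route $j$ then raises $y^{(i)}$ at speed at least $v_{\max}-u_a-\bar\kappa$ without changing $w_i$. It reaches $s+a$ within time $T_r$, and we withdraw there.

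The upper bound on $I$ follows from the proof of Theorem 2 with $\kappa_l(w)$ in place of $\bar\kappa$.

For the lower bound, the undamaged output is at least $x_d$ and, by comparison, at least the damaged output. It therefore equals $x_d+x$. Let $t_p=w/\varphi(v_{\max})$ and $H=(\Delta_w-D)^+$. Almost everywhere on $[t_p,T-T_r]$ where $H>0$,

$$
\begin{aligned}
\dot H&=f(x_d+x-D)-f(x_d+x)-\kappa_l(w)\\
&\le f(x_d-D)-f(x_d-\Delta_w)+\omega(x)\Delta_w\\
&\le-\lambda H+\omega(x)\Delta_w .
\end{aligned}
$$

The final bound also holds almost everywhere on $\{H=0\}$. Since $H(t_p)\le\Delta_w$, integration with (6) and (9) gives

$$
\sum_{t_p\le t_k\le T-T_r}H(t_k)\le\Delta_w\Big(1+\frac1{\lambda\,\delta t}\Big)\big(1+\Omega(T)\big).
$$

We have $D^2\ge\Delta_w^2-2\Delta_wH$, and at most $1+T_0/\delta t$ samples fall outside $[t_p,T-T_r]$. This proves the lower bound on $I$.

Finally, $\mathcal E_i^2\ge I$ because the probe has an $i$-restoring continuation. Choose $l$ with $\bar\kappa_l=\bar\kappa$ and let $w\uparrow\Theta_l$, so that $\Delta_w\to\Delta$. The matching upper bound is (8). ∎

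The same probe serves both candidates, so we can control all four risks together. Failure precludes restoration, so it is no restriction to take allowances with $\bar\alpha_i\le\bar\beta_i$.

**Theorem 4 (Joint allowances and least horizon).** Suppose $\Theta<\min(J_1^*,J_2^*)$. Given $0<\bar\alpha_i\le\bar\beta_i<1$ for $i=1,2$, put

$$
z_*=\max\{z(\bar\beta_1)+z(\bar\alpha_2),\ z(\bar\beta_2)+z(\bar\alpha_1)\},\qquad n_*=(\sigma z_*/\Delta)^2,
$$

and assume $z_*>0$.

1. Any policy with $\alpha_i\le\bar\alpha_i$ and $\beta_i\le\bar\beta_i$ for both $i$ requires $N+B(T)\ge n_*$.
2. If $v_{\max}>u_a+\bar\kappa$, $T\ge T_0$ and $N-B(T)>n_*$, one probe followed by a test with two thresholds meets all four allowances.

In particular, suppose $v_{\max}>u_a+\bar\kappa$, fix the system and $\delta t$, and let $N=\lfloor T/\delta t\rfloor$. The infimum $T^*$ of feasible horizons satisfies $T^*\sim\delta t\,n_*$ as $n_*\to\infty$. For a regular system,

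$$
T^*=\delta t\,\frac{\sigma^2z_*^2}{\Delta^2}+O(1), \tag{15}
$$

uniformly in $\sigma$ and the allowances.

*Proof.* We apply the frontier in both directions and show that the two resulting conditions are compatible. Since $\bar\beta_i<1$, a policy meeting the allowances produces $i$-restoring inputs. By Theorem 1, none is robustly viable. Theorem 3 gives $z(\bar\beta_i)+z(\bar\alpha_j)\le\mathcal E_i/\sigma$, and (8) proves part 1.

For part 2, Proposition 1 supplies a probe with $\mu:=\sqrt I/\sigma\ge z_*$. Form (13) from its samples, with $i=1$ and $j=2$. Use the 1-restoring continuation if $Z>z(\bar\alpha_2)$, and the 2-restoring continuation if $Z<z(\bar\beta_2)$. Otherwise leave the drive off. These events are disjoint because $\bar\alpha_2\le\bar\beta_2$.

Under $P_2$, the statistic is standard normal, so $\alpha_2\le\bar\alpha_2$ and $\beta_2\le\bar\beta_2$. Under $P_1$, its mean is $\mu$, so

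$$
\beta_1\le\Phi(z(\bar\alpha_2)-\mu)\le\bar\beta_1,\qquad \alpha_1\le\Phi(z(\bar\beta_2)-\mu)\le\bar\alpha_1 .
$$

The claims about $T^*$ follow because $B(T)=o(T)$, and $B$ is bounded for a regular system. ∎

**Remark 1 (Both thresholds matter).** Suppose $J_j^*<\Theta<J_i^*$ and $v_{\max}>u_a+\bar\kappa$. Theorem 1 gives a robustly viable input that restores $\mathcal M_j$. The first step of Lemma 3 keeps $y^{(i)}$ below its separator, so after withdrawal the outputs settle in different basins. Waiting until $T-T_r$ and then restoring $\mathcal M_i$ shows that $\liminf_{T\to\infty}\mathcal E_i^2/N\ge(x_h-x_d-a/2)^2$ for $N=\lfloor T/\delta t\rfloor$. Theorem 3 still applies in this regime, but (14) fails.

## V. The bistable instance revisited

The example in [1] has $f(y)=-y(y-1)(y-3)$, $v_{\max}=2$, $\Theta_i=a=0.05$, $\bar\kappa_i=10^{-6}$ and

$$
\varphi(v)=\frac{\tanh(25(v-0.4))+\tanh10}{\tanh40+\tanh10}.
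$$

Here $J_{\rm int}\approx0.5039$ and $\Delta\approx3.333\times10^{-7}$. The system is regular, but $\varphi'(0)\approx10^{-7}$ makes our general constants large. We therefore estimate directly.

*Threshold.* We bound the integral of $\psi(\bar\kappa-f)-\psi(-f)$ over $[0,1.05]$. On each of the two intervals where $-f\le0.5$, we have $|f'|\ge1$. The substitution $g=-f(y)$ bounds each contribution by $\bar\kappa\,\psi(0.5+\bar\kappa)<\bar\kappa$. On the middle interval, $\psi<0.74$ and $1/\psi$ has slope of magnitude at most $1/\varphi(0.5)<1.02$, so this contribution is also below $\bar\kappa$. By (3),

$$
J_{\rm int}\le J_i^*\le J_{\rm int}+3\times10^{-6}.
$$

The certificates in [1] left the interval $[0.5039,0.5118]$ undecided.

*Short horizon.* Splitting the minimization at $v=1.2$ gives $\psi(0.4)\ge0.62$. Also $-f\ge0.4$ on $[0.171,1/3]$. By Lemma 2, reaching $1/3$ costs more than $\Theta=0.1$. Before $\tau$, both outputs therefore stay where $f'\le-2/3$. This gives $D\le1.5\bar\kappa$ at every horizon, whereas $D_0(2)\approx90\bar\kappa$. For $T=2$ and $N=100$, Theorem 3 yields the following lower bounds.

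| Quantity | $\sigma$ | Bound in [1] | New bound | Attained without data |
|---|---|---|---|---|
| $\beta_1+\alpha_2$ | $0.01$ | $0.955$ | $0.9994$ | $1$ |
| $\beta_1+\alpha_2$ | $0.001$ | $0.549$ | $0.9940$ | $1$ |
| $\alpha_2$, given $\beta_1\le0.1$ | $0.01$ | $0.871$ | $0.8997$ | $0.9$ |
| $\alpha_2$, given $\beta_1\le0.1$ | $0.001$ | $0.476$ | $0.8973$ | $0.9$ |

*Least horizon.* Take $\sigma=0.001$, $\delta t=0.02$ and all four allowances equal to $0.1$, so that $z_*\approx2.5631$. The bounds in [1] exclude no horizon $T\ge2.3$.

For a lower bound, let $X=(x-0.075)^+$. Since $f(0.075)<-0.2$, we have $\dot X\le-\tfrac23X+(v-0.2)^+$. The estimates

$$
\varphi(v)\ge(1+e^{20-50v})^{-1}-3\times10^{-9},\qquad r(1+e^{10-50r})<163.9\quad(0\le r\le1.8)
$$

give $(v-0.2)^+\le164\,\varphi(v)$. Hence $\int X\le25$ before $\tau$. Between the two outputs, $f'\le-2.4+8X$, so $\dot D\le-2.4D+\bar\kappa+12\bar\kappa X$. By (9), the sampled values of $(D-\bar\kappa/2.4)^+$ sum to at most $6550\bar\kappa$. It follows that

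$$
\mathcal E_i^2\le\bar\kappa^2\,(N/5.76+13100).
$$

For an upper bound, use a probe with drag at least $0.999\bar\kappa$. While it waits, $\dot D\ge-3.001D+0.999\bar\kappa$, so $D\ge3.3\times10^{-7}$ after two time units. Theorem 3 and the test in Theorem 4 then give

$$
7.5\times10^5\le T^*\le1.21\times10^6 .
$$

The leading term in (15) is approximately $1.18\times10^6$.

## VI. Discussion

For restoring one specified candidate, feedback is worth a single decision. The input that approaches the frontier can be planned without knowing the noise level or the failure allowance. Under the hypotheses of Proposition 1, the long-horizon plan is to take the route with the larger terminal drag almost to its tolerance, wait, and test. For a full-drive probe, (13) and (14) also describe how probe exposure, noise and observation time determine success, a question raised in [1]. Positive allowances below one half can be met at any noise level, but the required time grows like $\sigma^2/\Delta^2$.

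Some questions remain. At a finite horizon, $\mathcal E_i$ is an optimal control value that we evaluate only up to the error in (14). The joint region of all four risks is determined up to the same error. Our long-horizon estimates exclude the critical case $\Theta=\min(J_1^*,J_2^*)$. Finally, Theorem 1 concerns one specified candidate, and restoring both with the same open-loop input could require slightly more tolerance.

The proof of Theorem 3 does not use the scalar form of the dynamics. It needs outputs and failure times that are deterministic causal functions of the input, together with a withdrawal action that prevents further failure. With several recovery variables, the main task is therefore to evaluate (10).

## References

[1] M. Myers Jr., "Restorative control and the limits of safe model discrimination," arXiv:2610.09442, 2026.

[2] T. Hähnel, C. Baldow, J. Guilhot et al., "Model-based inference and classification of immunologic control mechanisms from TKI cessation and dose reduction in patients with CML," *Cancer Res.*, vol. 80, no. 11, pp. 2394–2406, 2020.

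[3] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[4] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," arXiv:1905.02383, 2019.

[5] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520, 2022.

[6] A. Koskela, M. Tobaben, and A. Honkela, "Individual privacy accounting with Gaussian differential privacy," arXiv:2209.15596, 2022.

[7] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, 2013.

[8] S. Gupta, "Verification pulses and the cost of escaping wrong consensus," arXiv:2610.00256, 2026.
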